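# Semidefinite representation of semialgebraic linear systems containing strict inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution sets of linear systems containing strict inequalities are the evenly convex sets. This paper determines the effect of the strict inequalities when such a set is semialgebraic and has to be described by finitely many linear matrix inequalities with auxiliary variables. We prove that the set has such a description if and only if its closure has one. It has a description by matrices of order two (a second-order cone description) if and only if its closure has one. For order three the situation changes: we give an explicit sequence of semialgebraic evenly convex sets, of increasing dimension, whose closures are products of cones of $3\times3$ positive semidefinite matrices, but which require matrices of arbitrarily large order. The results are applied to evenly convex hulls of semialgebraic sets and to the consequence relations of semialgebraic systems.

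**AMS classification (2020):** 15A39; 90C34; 90C22; 14P10.

**Keywords:** strict inequalities; evenly convex hull; spectrahedral shadow; semidefinite extension degree; consequence relations.

## 1. Introduction

The objects studied here are the systems in $\mathbb R^n$

$$\sigma=\{a_t'x>b_t,\ t\in S;\ \ a_t'x\ge b_t,\ t\in W;\ \ a_t'x=b_t,\ t\in E\},\tag{1.1}$$

whose index sets may be infinite. Put $V=S\cup W$ and $C_I=\{(a_t,b_t),\ t\in I\}$. We call $\sigma$ *semialgebraic* if $C_S$, $C_W$ and $C_E$ are semialgebraic sets. This happens, for instance, when the coefficients are polynomials in an index which ranges over a box. The *relaxed system* $\overline\sigma$ is obtained by replacing $>$ with $\ge$. The solution sets of $\sigma$ and $\overline\sigma$ are denoted by $F$ and $\overline F$. If $\sigma$ is consistent, then $\overline F=\operatorname{cl}F$.

The sets $F$ are the intersections of open halfspaces, called evenly convex by Fenchel [9] (see [10]). Goberna and Rodríguez [11] characterized the consistency and the consequences of $\sigma$ by means of evenly convex hulls, and developed rules aimed at the effective calculation of these hulls. They also showed that Kuhn's finite certificates [17], the legal linear combinations, do not produce all the strict consequences of an infinite system, even of a semialgebraic one.

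Our first purpose is to decide when solution sets, evenly convex hulls and sets of strict consequences have exact finite descriptions by semidefinite constraints. Our second purpose is to find out whether the strict inequalities force the use of larger matrices.

A *representation of order $d$* of a set $C\subset\mathbb R^n$ is an expression

$$C=\{x\mid \text{there is }y\in\mathbb R^q\text{ with }A_j(x,y)\succeq0,\ j=1,\dots,r\},\tag{1.2}$$

where the $A_j$ are affine maps whose values are symmetric matrices of order at most $d$. The least such $d\geq 1$ is the *semidefinite extension degree* $\operatorname{sxdeg}C$ [1]. It is $\infty$ if there is no representation. The sets with $\operatorname{sxdeg}C<\infty$ are the spectrahedral shadows, or *shadows* for short. Those with $\operatorname{sxdeg}C\le2$ are the second-order cone representable sets.

Shadows are convex and semialgebraic. The converse was asked by Nemirovski [21], conjectured by Helton and Nie [15], and disproved by Scheiderer [25]. The closure of a shadow is a shadow [12].

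An evenly convex set is obtained from its closure by eliminating faces. So the question is what happens to a representation of a convex set $K$ when faces are eliminated and the remaining set $C$ is semialgebraic. Table 1 compares the closest results known to us with those proved below.

| Ref. | Set $K$ | Eliminated faces | Conclusion on $C$ |
|---|---|---|---|
| [22] | shadow | finitely many, or all proper ones | shadow |
| [22] | shadow | those missing a given shadow contained in $K$ | shadow |
| [24] | contained in $\mathbb R^2$ | arbitrary | shadow |
| Theorem 3.2(i) | shadow | arbitrary | shadow |
| Theorem 3.2(ii) | $\operatorname{sxdeg}K\le2$ | arbitrary | $\operatorname{sxdeg}C\le2$ |
| Theorem 4.1 | $\operatorname{sxdeg}K=3$ | suitable exposed faces | $\operatorname{sxdeg}C$ can be arbitrarily large |

*Table 1*

Thus, for semialgebraic evenly convex sets, the closure decides whether there is a representation, and whether there is one of order two. In contrast, no function of $\operatorname{sxdeg}(\operatorname{cl}C)$ alone bounds $\operatorname{sxdeg}C$. These results are qualitative. The representations we construct may be very large, and Theorem 4.1 gives no rate of growth.

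The study of nonclosed shadows was begun by Netzer [22]. Our proof of Theorem 3.2(i) uses moment relaxations, as in [18], together with degree bounds for the real Nullstellensatz. The relaxation need not be exact. It only has to recognize the linear subspaces which meet a given set.

The lower bounds on the order in [1], [7] and [23] come from the zeros of valid weak inequalities. They apply equally to a set and to its closure, so they cannot give Theorem 4.1. We start instead from the passage from representations to sums of squares ([13], [25], [26]), in the analytic form used in [8]. We evaluate the resulting identity on small configurations of *nonreal* points. A finiteness theorem of differential algebra then reduces the problem to a degree bound on the hypercube, of the kind proved in [14] and [3].

Section 2 prepares the tools. Section 3 contains the representation theorems, and Section 4 shows their limits. Section 5 treats consequence relations.

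We write $\operatorname{cl}$, $\operatorname{ri}$, $\operatorname{aff}$, $\operatorname{conv}$, $\operatorname{cone}$ and $\operatorname{eco}$ for the closure, relative interior, affine hull, convex hull, conical hull and evenly convex hull. We put $\langle A,B\rangle=\operatorname{tr}AB$, and $\mathcal S^d_+$ is the cone of positive semidefinite matrices of order $d$. A set $C\subset K$ *results from $K$ by eliminating faces* if $K\setminus C$ is a union of faces of $K$.

For fixed $d$, the sets with $\operatorname{sxdeg}\le d$ are stable under finite intersections, products, affine images and affine preimages. If $d\ge2$, finitely many strict linear inequalities may be added to (1.2), because $t>0$ if and only if $\begin{pmatrix}t&1\\1&y\end{pmatrix}\succeq0$ for some $y$.

We use the following standard facts on semialgebraic sets [4]. They are stable under first-order definitions, and each of them is a projection of the real zero set of a polynomial. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on a nonempty open set is analytic on some open ball. We also need four known results.

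**Proposition 1.1** ([10]; see [11, Propositions 1.3 and 2.1]). *An evenly convex set results from its closure by eliminating exposed faces. For every $X\subset\mathbb R^n$, $\operatorname{cl}\operatorname{eco}X=\operatorname{cl}\operatorname{conv}X$.*

**Proposition 1.2** (real Nullstellensatz with degree bounds; see [20]). *Given $p,k,\delta$, there is an integer $D$ with the following property. If $f_1,\dots,f_k,g\in\mathbb R[z_1,\dots,z_p]$ have degree at most $\delta$ and $g$ vanishes at the common real zeros of the $f_i$, then*

$$g^{2e}+\sum_l s_l^2=\sum_{i=1}^k f_ih_i$$

*for some integer $1\le e\le D$ and real polynomials $s_l,h_i$ of degree at most $D$.*

**Proposition 1.3** (Ritt–Raudenbush; see [16, Chapter III]). *In a ring of differential polynomials over $\mathbb Q$, with finitely many indeterminates and finitely many commuting derivations, every increasing sequence of radical differential ideals is eventually constant.*

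**Proposition 1.4** (Grigoriev [14]; Blekherman, see [19, Appendix B]). *Let $A$ be a real polynomial in $m$ variables of degree at most $k\le m/2$. There is a univariate polynomial $\alpha$ of degree at most $2k$, nonnegative on $[-1,1]$, such that $\alpha(t)$ is the mean of $A^2$ over $\{u\in\{-1,1\}^m\mid\sum_iu_i=t\}$, for $t=-m,-m+2,\dots,m$.*

In the variable $r=(m+t)/2$, the cited theorem writes $\alpha$ as a combination of the products $\prod_{i=0}^{j-1}(r-i)(m-r-i)$, $0\le j\le k$, with sums of squares as coefficients. These products are nonnegative for $|t|\le1$.

## 2. Faces and semidefinite representations

The first two results are known (see [12] and [26]). We include their short proofs.

**Lemma 2.1.** *Let $P=\{p\mid A_j(p)\succeq0,\ j=1,\dots,r\}$ be nonempty. An affine function $\ell$ is nonnegative on $P$ if and only if there are $\gamma\ge0$ and $B_j\succeq0$ such that*

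$$\ell(p)=\gamma+\sum_j\langle B_j,A_j(p)\rangle\quad\text{for all }p\in\operatorname{aff}P.\tag{2.1}$$

**Proof.** Sufficiency is clear. For necessity take $p_0\in\operatorname{ri}P$. Given $p\in P$, the point $p_0$ is a convex combination, with positive weights, of $p$ and a point of $P$. Hence $\ker A_j(p_0)\subset\ker A_j(p)$, and this inclusion extends to all $p\in\operatorname{aff}P$.

On $\operatorname{aff}P$ we may therefore replace each $A_j$ by its compression to the range of $A_j(p_0)$. The new constraints are strictly feasible at $p_0$. The conic duality theorem [2] gives (2.1), the multipliers being extended by zero. $\square$

For a nonempty convex set $C\subset\mathbb R^n$, let $C^*=\{(a,b)\mid a'x\ge b\text{ for all }x\in C\}$.

**Proposition 2.1.** $\operatorname{sxdeg}C^*=\operatorname{sxdeg}(\operatorname{cl}C)\le\operatorname{sxdeg}C$.

**Proof.** Given (1.2), apply Lemma 2.1 to $\ell(x,y)=a'x-b$. Condition (2.1) is a finite system of linear equations in $a,b,\gamma,B_j$, so $\operatorname{sxdeg}C^*\le\operatorname{sxdeg}C$. Since $\operatorname{cl}C=\{x\mid((x,-1),0)\in C^{**}\}$, the same inequality gives $\operatorname{sxdeg}(\operatorname{cl}C)\le\operatorname{sxdeg}C^*$. Finally, $C^*=(\operatorname{cl}C)^*$. $\square$

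For a convex set $K$ and $x\in K$, put

$$M_K(x)=\{z\in\mathbb R^n\mid x\pm\varepsilon(z-x)\in K\text{ for some }\varepsilon>0\}.$$

**Lemma 2.2.** *Let $C$ result from $K$ by eliminating faces, and let $x\in K$. Then $x\in C$ if and only if $M_K(x)\cap C\ne\emptyset$.*

**Proof.** One implication holds because $x\in M_K(x)$. If $z\in M_K(x)\cap C$, then $x$ is a convex combination, with positive weights, of $z$ and $x-\varepsilon(z-x)\in K$. Every face containing $x$ thus contains $z$, and has not been eliminated. $\square$

The next lemma replaces an arbitrary semialgebraic set by a shadow, as far as intersections with linear subspaces are concerned.

**Lemma 2.3.** *Let $X\subset\mathbb R^k$ be semialgebraic. There are $N\ge1$ and a shadow $Q\subset(\mathbb R^k)^N$, invariant under multiplication by positive scalars, such that for every linear subspace $H\subset\mathbb R^k$,*

$$H\cap X\ne\emptyset\quad\text{if and only if}\quad H^N\cap Q\ne\emptyset.$$

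**Proof.** Write $X$ as the projection on the first $k$ coordinates of $\{z\in\mathbb R^p\mid f(z)=0\}$. Take $\delta\ge\max\{1,\deg f\}$, and let $D$ be given by Proposition 1.2 for $p$ variables and $k+1$ polynomials of degree at most $\delta$. Let $\mu_1,\dots,\mu_N$ be the monomials of degree at most $D$.

Consider the linear functionals $L$ on the polynomials of degree at most $2D+\delta$ which satisfy

$$L(1)>0,\qquad L(s^2)\ge0\ \text{ and }\ L(fs)=0\quad\text{whenever }\deg s\le D.\tag{2.2}$$

They form a shadow. Let $Q$ be its image under the linear map

$$L\mapsto(w_1,\dots,w_N),\qquad w_j=\big(L(z_1\mu_j),\dots,L(z_k\mu_j)\big).$$

Suppose that $x\in H\cap X$. Evaluation at a zero of $f$ lying over $x$ satisfies (2.2), and the corresponding $w_j$ are multiples of $x$. So $H^N\cap Q\neq\emptyset$.

Suppose now that $H\cap X=\emptyset$. Write $H$ as the common zero set of $k$ linear forms $\ell_i$ in $z_1,\dots,z_k$. Proposition 1.2, with $g=1$, gives

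$$1+\sum_ls_l^2=fh_0+\sum_{i=1}^k\ell_ih_i,\qquad\deg s_l,\ \deg h_i\le D.\tag{2.3}$$

If $L$ satisfied (2.2) and all its $w_j$ belonged to $H$, then $L(\ell_i\mu_j)=\ell_i(w_j)=0$ for all $i,j$. So $L$ would vanish on the right-hand side of (2.3) and be positive on the left-hand side. Hence $H^N\cap Q=\emptyset$. $\square$

## 3. Existence of representations

We first show that a semialgebraic family of strict inequalities can be exchanged for one shadow constraint and finitely many copies of the relaxed system. No assumption is made on the weak inequalities or on the equations. Let

$$\widetilde F=\{(x,x_{n+1})\mid a_t'x\ge b_tx_{n+1},\ t\in V;\ \ a_t'x=b_tx_{n+1},\ t\in E\}.$$

**Theorem 3.1.** *Assume that $C_S$ is semialgebraic. There are $N\ge1$ and a shadow $Q\subset(\mathbb R^{n+1})^N$, depending only on $C_S$, such that the following conditions on $x\in\mathbb R^n$ are equivalent:*

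(i) *$x$ is a solution of $\sigma$;*

(ii) *there is $(w_1,\dots,w_N)\in Q$ such that $(x,1)\pm w_j\in\widetilde F$ for $j=1,\dots,N$.*

**Proof.** Apply Lemma 2.3 to the semialgebraic set $X=\{(z,1)\mid a_t'z>b_t,\ t\in S\}$.

(i) $\Rightarrow$ (ii) The line spanned by $(x,1)$ meets $X$. So $Q$ has an element with $w_j=\lambda_j(x,1)$ for all $j$. After scaling we have $|\lambda_j|\le1$, and (ii) follows.

(ii) $\Rightarrow$ (i) Averaging gives $(x,1)\in\widetilde F$, so $x$ solves $\overline\sigma$. Suppose that $a_t'x=b_t$ for some $t\in S$. Then all the $w_j$ lie in $H=\{(z,z_{n+1})\mid a_t'z=b_tz_{n+1}\}$. By Lemma 2.3, $H$ meets $X$, which is impossible. $\square$

A linear matrix inequality is itself a system of weak linear inequalities. So, when $C_S$ is semialgebraic, the consistency of $\sigma$ is equivalent to that of a weak system in finitely many variables. Fan's closed cone criterion [6] applies to the latter with no further assumption.

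**Theorem 3.2.** *Let $C$ be a semialgebraic set which results from a convex set $K\subset\mathbb R^n$ by eliminating faces. Then the following statements hold:*

(i) *If $K$ is a shadow, then $C$ is a shadow.*

(ii) *If $\operatorname{sxdeg}K\le2$, then $\operatorname{sxdeg}C\le2$.*

**Proof.** (i) The convex cone $\widehat K=\{(tx,t)\mid x\in K,\ t>0\}$ is a shadow: homogenize a representation of $K$ and add the constraint $t>0$. For $x\in K$, the set

$$H(x)=\{w\in\mathbb R^{n+1}\mid(x,1)\pm\varepsilon w\in\widehat K\text{ for some }\varepsilon>0\}$$

is a linear subspace containing $(x,1)$. Hence $(z,1)\in H(x)$ if and only if $(z-x,0)\in H(x)$, that is, if and only if $z\in M_K(x)$.

Let $Q$ be given by Lemma 2.3 for $X=C\times\{1\}$. By Lemma 2.2, a point $x\in K$ lies in $C$ if and only if $H(x)^N$ meets $Q$. Since $Q$ is invariant under positive scaling,

$$C=\{x\mid\text{there is }w\in Q\text{ with }(x,1)\pm w_j\in\widehat K,\ j=1,\dots,N\}.$$

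Note that the condition on the right implies $x\in K$. Thus $C$ is a shadow.

(ii) Take a representation (1.2) of $K$ in which all matrices have order exactly two. Let $P$ be the set of points $p=(x,y)$ satisfying its constraints, and let $P_C=\{(x,y)\in P\mid x\in C\}$. It suffices to prove that $\operatorname{sxdeg}P_C\le2$. We have

$$p\in P_C,\quad\tilde p\in P,\quad\operatorname{range}A_j(p)\subset\operatorname{range}A_j(\tilde p)\ \text{ for all }j\quad\Longrightarrow\quad\tilde p\in P_C.\tag{3.1}$$

Indeed, the inclusions give $\tilde p\pm\varepsilon(p-\tilde p)\in P$ for small $\varepsilon>0$, and Lemma 2.2 applies.

Call $G\subset P$ *detectable* if there is a set $\Gamma$ such that

$$P\times\{0\}\subset\Gamma\subset P\times\mathbb R_+,\qquad\operatorname{sxdeg}\Gamma\le2,\qquad G=\{p\mid(p,e)\in\Gamma\text{ for some }e>0\}.$$

Detectable sets have $\operatorname{sxdeg}\le2$, and $\emptyset$ and $P$ are detectable. The union and the intersection of two detectable sets are detectable: impose $(p,e_i)\in\Gamma_i$ for $i=1,2$, together with $e=e_1+e_2$ or $0\le e\le\min\{e_1,e_2\}$, respectively. We shall show that $P_C$ is detectable.

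The range of $A_j(p)$ is of one of four kinds: *zero*, *full*, *vertical* (spanned by $(0,1)'$), or *sloped* (spanned by $(1,t_j(p))'$). The list of these kinds, for $j=1,\dots,r$, is the *type* of $p$. For each pair of types $\tau,\tilde\tau$ we construct a detectable set $G_{\tau\tilde\tau}$ which contains all points of $P_C$ of type $\tau$ and no point of $P\setminus P_C$ of type $\tilde\tau$. This will finish the proof, because there are finitely many types and

$$P_C=\bigcup_\tau\bigcap_{\tilde\tau}G_{\tau\tilde\tau}.$$

If some index $j$ is in one of the following situations, define $\Gamma$ by $p\in P$, $e\ge0$ and the indicated constraint:

- $\tau_j$ is full and $\tilde\tau_j$ is not: $A_j(p)\succeq eI$;
- $\tau_j$ is vertical and $\tilde\tau_j$ is zero or sloped: $A_j(p)\succeq e\operatorname{diag}(0,1)$;
- $\tau_j$ is sloped and $\tilde\tau_j$ is zero or vertical: $A_j(p)_{11}\ge e$.

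Otherwise, let $J$ be the set of indices at which both types are sloped. For points $p,\tilde p$ of types $\tau,\tilde\tau$, the inclusions in (3.1) are automatic for $j\notin J$. For $j\in J$ they mean $t_j(p)=t_j(\tilde p)$. Write $t_J=(t_j)_{j\in J}$ and consider the semialgebraic set

$$T=\{t_J(p)\mid p\in P_C\text{ has type }\tau\}\subset\mathbb R^J.$$

By (3.1), $t_J(\tilde p)\notin T$ for all $\tilde p\in P\setminus P_C$ of type $\tilde\tau$. So it is enough to find a detectable $G$ such that

$$p\in G\iff t_J(p)\in T,\qquad\text{for all }p\in P\text{ sloped at every }j\in J.\tag{3.2}$$

If $J=\emptyset$, one of $\emptyset$ and $P$ will do. Otherwise, by taking unions and intersections, it suffices to achieve (3.2) when $T=\{g\ge0\}$ or $T=\{g>0\}$, for a polynomial $g=\sum_{|\alpha|\le\delta}g_\alpha t^\alpha$.

Introduce variables $z_\alpha$ for the multi-indices with $|\alpha|\le\delta+2$, and let $1_j$ be the $j$-th unit multi-index. Let $\Gamma$ consist of the pairs $(p,e)$, $p\in P$, for which some $z$ satisfies

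$$-A_j(p)\preceq H_{\alpha j}:=\begin{pmatrix}z_\alpha&z_{\alpha+1_j}\\ z_{\alpha+1_j}&z_{\alpha+2\cdot1_j}\end{pmatrix}\preceq A_j(p),\qquad j\in J,\ |\alpha|\le\delta,$$

$$0\le e\le z_0,\qquad\sum_\alpha g_\alpha z_\alpha\ge0\quad\Big(\text{respectively, }\sum_\alpha g_\alpha z_\alpha\ge e\Big).$$

The choice $z=0$ shows that $P\times\{0\}\subset\Gamma$.

Let $p$ be sloped on $J$, with $t=t_J(p)$, and suppose that the constraints hold with $e>0$. The vector $v=(t_j,-1)'$ lies in the kernel of $A_j(p)$. It therefore lies in the kernels of both positive semidefinite matrices $A_j(p)\pm H_{\alpha j}$, and so $H_{\alpha j}v=0$. This gives $z_{\alpha+1_j}=t_jz_\alpha$, and hence $\sum g_\alpha z_\alpha=z_0g(t)$. Since $z_0>0$, we get $t\in T$.

Conversely, if $t\in T$, take $z_\alpha=\varepsilon t^\alpha$. Each $H_{\alpha j}$ is then a multiple of $A_j(p)$. All the constraints hold if first $\varepsilon>0$ and then $e>0$ are chosen small enough. This proves (3.2). $\square$

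**Corollary 3.1.** *A semialgebraic evenly convex set is a shadow if and only if its closure is a shadow. It is second-order cone representable if and only if its closure is.*

**Proof.** Combine Propositions 1.1 and 2.1 with Theorem 3.2. $\square$

**Corollary 3.2.** *For a semialgebraic set $X$, $\operatorname{eco}X$ is a shadow (is second-order cone representable) if and only if $\operatorname{cl}\operatorname{conv}X$ is.*

**Proof.** We have $x\notin\operatorname{eco}X$ if and only if some $z$ satisfies $z'(y-x)>0$ for all $y\in X$. So $\operatorname{eco}X$ is semialgebraic, and Corollary 3.1 applies. $\square$

**Example 3.1.** The union of the open unit ball of $\mathbb R^n$ with any semialgebraic subset of the unit sphere is second-order cone representable.

**Example 3.2.** For every semialgebraic $X\subset\mathbb R^n$, the set $\{Z\in\mathcal S^n_+\mid v'Zv>0,\ v\in X\}$ is a shadow. The strict inequalities alone need not define a shadow. For $X=\mathbb R^n_+\setminus\{0_n\}$ they define the interior of the copositive cone, and this cone is not a shadow for $n\ge5$ [5].

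## 4. The order of the matrices

We now show that Theorem 3.2(ii) has no counterpart for order three.

Let $m$ be an odd positive integer. For $x=(x_0,\dots,x_{m+1})$ put $s(x)=x_1+\dots+x_m$. For $c\in\mathbb R^{m+2}$ and $\eta>0$ define

$$\nu_0=\begin{pmatrix}c_0^2+c_{m+1}\\-2c_0\\1\end{pmatrix},\quad
\nu_i=\begin{pmatrix}c_i^2-\eta^2\\-2c_i\\1\end{pmatrix}\ (1\le i\le m),\quad
\nu_{m+1}=\begin{pmatrix}s(c)^2-c_{m+1}-\eta^2/2\\-2s(c)\\1\end{pmatrix}.$$

For a tuple $Z=(Z_0,\dots,Z_{m+1})$ of symmetric $3\times3$ matrices, let $\ell_{c,\eta}(Z)=\sum_{i=0}^{m+1}\nu_i'Z_i\nu_i$. Let $F_m$ be the solution set of the semialgebraic linear system

$$\{\ell_{c,\eta}(Z)>0,\ c\in\mathbb R^{m+2},\ \eta>0;\quad v'Z_iv\ge0,\ v\in\mathbb R^3,\ 0\le i\le m+1\}.$$

**Theorem 4.1.** *Each $F_m$ is an evenly convex shadow with $\operatorname{cl}F_m=(\mathcal S^3_+)^{m+2}$, and $\operatorname{sxdeg}F_m\to\infty$ as $m\to\infty$ through the odd integers.*

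The proof requires three lemmas.

**Lemma 4.1.** *Let $\operatorname{sxdeg}C\le d$ and let $\zeta:\mathbb R^p\to C$ be semialgebraic. There are an open ball $B\subset\mathbb C^p$ with real center, and finitely many real vector spaces $U_1,\dots,U_k$ of dimension at most $d$, consisting of functions holomorphic on $B$ and real on $\Omega=B\cap\mathbb R^p$, with the following properties. Here $\Sigma$ denotes the set of finite sums of squares of elements of $U_1\cup\dots\cup U_k$.*

(i) *If an affine function $\ell$ is positive on $C$, then $\ell\circ\zeta=\varepsilon+\phi$ on $\Omega$, for some $\varepsilon>0$ and $\phi\in\Sigma$.*

(ii) *If $\ell$ and $h$ are affine and $\ell\ge0$ on $C\cap\{h=0\}$, then $\ell\circ\zeta$ agrees with an element of $\Sigma$ on $\Omega\cap\{h\circ\zeta=0\}$.*

**Proof.** Take a representation (1.2) of order $d$. Choose a semialgebraic map $\pi(x)=(\zeta(x),y(x))$ whose values satisfy its constraints. This map is bounded on some real ball.

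Add finitely many bounds on the coordinates, as matrices of order one, so that the enlarged family of constraints $A_j\succeq0$ defines a compact set $P$ containing the image of that ball. The projection of $P$ lies in $C$.

The maps $A_j(\pi(x))^{1/2}$ are semialgebraic on the ball. They are therefore analytic on a smaller ball $\Omega$, which we choose so that they extend holomorphically to the corresponding complex ball $B$. For each column of each of these matrices, take the real span of its entries. These spaces, together with the constants, are the $U_i$.

If $\gamma\ge0$ and $B_j\succeq0$, then $\gamma+\sum_j\langle B_j,A_j\circ\pi\rangle\in\Sigma$. This is because $\langle B_j,A_j\circ\pi\rangle$ is the sum of $g'B_jg$ over the columns $g$ of $(A_j\circ\pi)^{1/2}$.

For (i), apply Lemma 2.1 to $\ell-\varepsilon$, where $\varepsilon=\min_P\ell>0$. For (ii), apply it to $\ell$ on $P\cap\{h=0\}$. If this set is empty, there is nothing to prove. $\square$

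The point of the next lemma is that its bound depends neither on the functions nor on the number of variables.

**Lemma 4.2.** *For every $\rho\ge1$ there is an integer $\kappa(\rho)\geq 0$ with the following property. Let $f_1,\dots,f_\rho$ be holomorphic on a ball $B\subset\mathbb C^p$, let $y_l,z_l\in\mathbb C^p$ for $l=1,\dots,\rho$, and expand*

$$\det\big(f_i(c+\eta y_l+\eta^2z_l)\big)_{i,l=1}^\rho=\sum_{j\ge0}\Delta_j(c)\eta^j.$$

*If $\Delta_0,\dots,\Delta_{\kappa(\rho)}$ vanish identically on $B$, then so do all the $\Delta_j$.*

**Proof.** Consider the differential polynomials over $\mathbb Q$ in indeterminates $\Phi_1,\dots,\Phi_\rho$, with $2\rho$ commuting derivations $\partial_l,\tilde\partial_l$. Define differential polynomials $D_j$ by the formal identity

$$\det\big(\exp(\eta\partial_l+\eta^2\tilde\partial_l)\Phi_i\big)_{i,l}=\sum_{j\ge0}D_j\eta^j.$$

By Proposition 1.3, there is $\kappa(\rho)$ such that every $D_j$ belongs to the radical differential ideal generated by $D_0,\dots,D_{\kappa(\rho)}$.

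Substitute $f_i$ for $\Phi_i$, and the directional derivatives along $y_l,z_l$ for $\partial_l,\tilde\partial_l$. This defines a homomorphism of differential rings into the holomorphic functions on $B$. By Taylor's formula it sends $D_j$ to $\Delta_j$. Its kernel is a radical differential ideal, and the conclusion follows. $\square$

Consider the finite set

$$Y=\{u\in\mathbb C^{m+2}\mid u_1^2=\dots=u_m^2=1,\ \ u_0^2=u_{m+1}=\tfrac12-s(u)^2\}.$$

Since $m$ is odd, $s(u)^2\ge1$ on $Y$. So $u_0$ is nonzero and purely imaginary, and $Y$ has no real point.

Let $R$ be the real algebra of functions $h:Y\to\mathbb C$ with $h(\bar u)=\overline{h(u)}$. A real basis of $R$ is a complex basis of $\mathbb C^Y$. Let $R_k\subset R$ consist of the functions $A+u_0\tilde A$, where $A$ and $\tilde A$ are real polynomials in $u_1,\dots,u_m$ of degree at most $k$.

**Lemma 4.3.** *If $m\ge2k+3$, there is a linear functional $L:R\to\mathbb R$ such that $L(h^2)>0$ for all $h\in R_k\setminus\{0\}$.*

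**Proof.** By separation, it suffices to show that the compact set $\operatorname{conv}\{h^2\mid h\in R_k,\ \|h\|=1\}$ does not contain $0$.

Suppose that $\sum_lh_l^2=0$, with $h_l=A_l+u_0\tilde A_l\in R_k$. Taking real parts gives

$$\sum_lA_l^2=\big(s^2-\tfrac12\big)\sum_l\tilde A_l^2\quad\text{on }\{-1,1\}^m.$$

Average over the level sets of $s$. By Proposition 1.4, the means of $\sum A_l^2$ and $\sum\tilde A_l^2$ are given by polynomials $\alpha$ and $\beta$, of degree at most $2k$, which are nonnegative on $[-1,1]$.

The equality $\alpha(t)=(t^2-\frac12)\beta(t)$ holds at $m+1>2k+2$ points, so it holds identically. Comparing signs for $t^2<\frac12$ gives $\alpha=\beta=0$. Hence all $A_l$ and $\tilde A_l$ vanish on the cube, and all $h_l$ are zero. $\square$

**Proof of Theorem 4.1.** Every tuple of positive definite matrices lies in $F_m$, which gives the closure. By Corollary 3.1, $F_m$ is a shadow.

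Fix $d$, let $\kappa=\max_{1\le\rho\le d}\kappa(\rho)$, and let $m\ge2\kappa+3$. We assume that $\operatorname{sxdeg}F_m\le d$ and derive a contradiction.

*Step 1: a polynomial map into $F_m$.* For $x\in\mathbb R^{m+2}$ let $\zeta(x)=(\xi_i\xi_i')_{i=0}^{m+1}$, where

$$\xi_0=\begin{pmatrix}1\\x_0\\x_0^2-x_{m+1}\end{pmatrix},\quad
\xi_i=\begin{pmatrix}1\\x_i\\x_i^2\end{pmatrix}\ (1\le i\le m),\quad
\xi_{m+1}=\begin{pmatrix}1\\s(x)\\s(x)^2+x_{m+1}\end{pmatrix}.$$

Put $\delta_\eta u=(\eta u_0,\dots,\eta u_m,\eta^2u_{m+1})$. Computing the products $\nu_i'\xi_i$ gives the polynomial identity

$$\ell_{c,\eta}\big(\zeta(c+\delta_\eta u)\big)=\eta^4\Big[(u_0^2-u_{m+1})^2+\sum_{i=1}^m(u_i^2-1)^2+\big(s(u)^2+u_{m+1}-\tfrac12\big)^2\Big].\tag{4.1}$$

The right-hand side vanishes on $Y$. It is positive for real $u$, because $Y$ has no real point. So $\zeta$ maps $\mathbb R^{m+2}$ into $F_m$. Take $B$, $\Omega$ and $U_1,\dots,U_k$ from Lemma 4.1, and take $L$ from Lemma 4.3, applied to $R_\kappa$.

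*Step 2: choice of $c$.* Let $U$ be one of the spaces $U_i$, with basis $f_1,\dots,f_{d'}$, where $d'\le d$. Consider the matrix

$$\big(f_i(c+\delta_\eta u)\big)_{u\in Y,\ i\le d'}.\tag{4.2}$$

Its entries are power series in $\eta$ whose coefficients are holomorphic in $c\in B$. Let $\rho$ be the largest size of a minor which is not identically zero. We may disregard $U$ if it is the zero space, so $1\le\rho\le d$.

By Lemma 4.2, some minor of size $\rho$ has a coefficient $\Delta_j\not\equiv0$ with $j\le\kappa$. Choose one such coefficient for each of the finitely many spaces. Their product is a nonzero holomorphic function on $B$, so it does not vanish identically on $\Omega$. Fix $c\in\Omega$ at which it is nonzero.

*Step 3: positivity on each space.* For $f\in U$ and small real $\eta$, let $f^\eta\in R$ be the function $u\mapsto f(c+\delta_\eta u)$. We claim that, for all sufficiently small $\eta>0$,

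$$L\big((f^\eta)^2\big)\ge0\quad\text{for every }f\in U.\tag{4.3}$$

Let $\mathcal O$ be the ring of convergent real power series in $\eta$, which is a discrete valuation ring. Let $M$ be the submodule of the free module $R\otimes\mathcal O$ generated by the series $f_i^\eta$.

The coefficient of $\eta^j$ in $f_i^\eta$ is a real polynomial in $u$ of weighted degree at most $j$, where $u_{m+1}$ has weight two and the other variables have weight one. Replacing $u_{m+1}$ and $u_0^2$ by $\frac12-s(u)^2$ shows that this coefficient belongs to $R_j$. Since the spaces $R_j$ increase with $j$,

$$\text{the coefficient of }\eta^j\text{ in any element of }M\text{ belongs to }R_j.\tag{4.4}$$

The matrix of the generators of $M$ in a real basis of $R$ differs from (4.2) by a constant invertible factor. By Step 2 and the Cauchy–Binet formula, it has rank $\rho$, and one of its minors of size $\rho$ vanishes at $\eta=0$ to order at most $\kappa$.

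By the Smith normal form, there are elements $g_1,\dots,g_\rho$, forming part of a basis of $R\otimes\mathcal O$, and integers $e_i\ge0$ such that

$$M=\bigoplus_{i=1}^\rho\mathcal O\,\eta^{e_i}g_i,\qquad e_1+\dots+e_\rho\le\kappa.$$

The vectors $g_i(0)$ are linearly independent. By (4.4), applied to $\eta^{e_i}g_i$, they belong to $R_\kappa$. Hence the matrix $\big(L(g_i(\eta)g_l(\eta))\big)_{i,l}$ is positive definite at $\eta=0$, and therefore for all small $\eta$.

For small $\eta$, each $f_i^\eta$ lies in the real span of $g_1(\eta),\dots,g_\rho(\eta)$. By linearity so does $f^\eta$ for every $f\in U$. This proves (4.3).

*Step 4: conclusion.* Fix $\eta>0$ so small that $c+\delta_\eta Y\subset B$ and (4.3) holds for all the spaces $U_i$. The function $\ell_{c,\eta}$ is positive on $F_m$. By Lemma 4.1(i),

$$\ell_{c,\eta}\circ\zeta=\varepsilon+\sum_l\varphi_l^2\quad\text{on }\Omega,$$

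with $\varepsilon>0$ and $\varphi_l\in U_1\cup\dots\cup U_k$. Both sides are holomorphic on $B$, so the identity holds on $B$. Restricting it to $c+\delta_\eta Y$ and using (4.1), we obtain $0=\varepsilon+\sum_l(\varphi_l^\eta)^2$ in $R$. Applying $L$ gives $0\ge\varepsilon L(1)>0$, a contradiction. $\square$

Fawzi [7] proved that $\operatorname{sxdeg}\mathcal S^3_+=3$, so the closures in Theorem 4.1 have degree exactly three. This also follows by comparing Theorem 4.1 with Theorem 3.2(ii).

Even convexity cannot be omitted from Corollary 3.1. A simple reason is that a convex semialgebraic set which is not a shadow can be attached to the boundary of an open halfspace. The next result shows that it is not even enough to control the closures of all affine sections, and in particular of all faces.

**Proposition 4.1.** *There are a set $P$, defined by one linear matrix inequality in an affine space, and a convex semialgebraic set $C\subset P$ with the following properties:*

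(i) *The closure of every nonempty intersection of $C$ with an affine subspace is the intersection of $P$ with an affine subspace and at most one closed halfspace.*

(ii) *$C$ is not a shadow.*

**Proof.** For $c\in\mathbb R^2$ consider the polynomials

$$q_c=(x_1-c_1)(x_2-c_2),\qquad\theta_c=q_c\cdot(x_1-c_1-x_2+c_2).$$

The zero set of $\theta_c$ consists of three lines through $c$. On each of them $q_c$ is the square of an affine function.

Let $D$ be given by Proposition 1.2 for $p=k=2$ and $\delta=16$. Let $P$ consist of the linear functionals $L$ on the polynomials of degree at most $32D$ such that $L(1)=1$ and $L(f^2)\ge0$ whenever $\deg f\le16D$. Put

$$N(L)=\{c\mid L(\theta_c^2)=0\},\qquad C=\{L\in P\mid L(q_c)\ge0\text{ for all }c\in N(L)\}.$$

The set $C$ is semialgebraic. If $L$ is a convex combination of $L_1,L_2\in P$ with positive weights, then $N(L)=N(L_1)\cap N(L_2)$. So $C$ is convex.

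(i) We first show that every $L\in P$ for which $N(L)$ has at least two points belongs to $C$. Let $c\ne\tilde c$ be points of $N(L)$. The common zero set of $\theta_c$ and $\theta_{\tilde c}$ consists either of at most nine points, or of one line and at most four other points.

On this set $q_c=f^2$ for some $f$ of degree at most eight. In the first case, interpolate $\sqrt{q_c}$. In the second case, take an affine square root of $q_c$ on the line, and correct it at the other points by a multiple of the equation of the line.

Apply Proposition 1.2 to $g=q_c-f^2$ and the polynomials $\theta_c,\theta_{\tilde c}$. By the Cauchy–Schwarz inequality for $L$, the right-hand side of the resulting identity is annihilated by $L$. Hence $L(g^{2e})=0$. The same inequality shows that $L(g^{2j})=0$ implies $L(g^jg^{j-2})=0$ for $2\le j\le e$. So $L(g^2)=0$, and then $L(g)=0$. Thus $L(q_c)=L(f^2)\ge0$, as required.

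Now let $G$ be a nonempty affine section of $C$, and let $L_0\in\operatorname{ri}G$. Then $N(L_0)\subset N(L)$ for every $L\in P\cap\operatorname{aff}G$. Let $H=\{L\mid L(q_c)\ge0\}$ if $N(L_0)$ is a single point $c$, and let $H$ be the whole space otherwise. Clearly

$$G\subset P\cap H\cap\operatorname{aff}G.$$

If $L$ belongs to the closed set on the right, each point $L_1$ of the open segment between $L_0$ and $L$ lies in $H$ and has $N(L_1)=N(L_0)$. By the first part of the argument and the choice of $H$, we have $L_1\in G$. Therefore $\operatorname{cl}G=P\cap H\cap\operatorname{aff}G$.

(ii) The evaluation functional $\zeta(x)$ at any $x\in\mathbb R^2$ belongs to $C$. Suppose that $C$ is a shadow, and apply Lemma 4.1. Take $c\in\Omega$, and use part (ii) of that lemma with $\ell(L)=L(q_c)$ and $h(L)=L(\theta_c^2)$.

We obtain functions $\varphi_l$, analytic near $c$, such that $q_c=\sum_l\varphi_l^2$ on the three lines near $c$. On the horizontal and vertical lines $q_c=0$, so each $\varphi_l$ and its gradient vanish at $c$. On the third line we then get $t^2=\sum_l\varphi_l(c_1+t,c_2+t)^2=O(t^4)$, a contradiction. $\square$

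## 5. Consequence relations

In this section $\sigma$ is consistent. The pairs $(a,b)$ for which $a'x\ge b$ is a consequence of $\sigma$ form the cone

$$F^*=\operatorname{cl}\operatorname{cone}\big[C_V\cup C_E\cup(-C_E)\cup\{(0_n,-1)\}\big]$$

[11, Proposition 4.1]. Let $F^>$ be the set of pairs $(a,b)$ for which $a'x>b$ is a consequence of $\sigma$.

**Theorem 5.1.** *For a consistent semialgebraic system $\sigma$, the following conditions are equivalent:*

(i) *$F$ is a shadow;*

(ii) *$\overline F$ is a shadow;*

(iii) *$F^*$ is a shadow;*

(iv) *$F^>$ is a shadow.*

*The same holds with "second-order cone representable" in place of "a shadow".*

**Proof.** The set $F$ is semialgebraic and evenly convex, with closure $\overline F$. So (i) $\Leftrightarrow$ (ii) follows from Corollary 3.1, and (ii) $\Leftrightarrow$ (iii) from Proposition 2.1.

The set $F^>$ is the solution set of the system $\{x'a-b>0,\ x\in F\}$ in the unknowns $(a,b)$. It is therefore semialgebraic and evenly convex. It is contained in $F^*$, and $(a,b-\varepsilon)\in F^>$ whenever $(a,b)\in F^*$ and $\varepsilon>0$. So $\operatorname{cl}F^>=F^*$, and Corollary 3.1 gives (iii) $\Leftrightarrow$ (iv). Each step also applies to representations of order two. $\square$

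When these conditions hold, there is one fixed finite system of linear matrix inequalities in $(a,b,y)$ which is solvable in $y$ exactly when $a'x>b$ is a consequence of $\sigma$. The vector $y$ takes the place of the multipliers of a legal linear combination. The closedness and even convexity assumptions under which such multipliers are obtained in [11, Proposition 4.2] are not needed.

For systems with a one-dimensional index, the conditions always hold.

**Corollary 5.1.** *If $\sigma$ is consistent and $C_S,C_W,C_E$ are semialgebraic sets of dimension at most one, then $F$ and $F^>$ are shadows.*

**Proof.** By [24], the closed convex hull of a semialgebraic set of dimension at most one is a shadow. So $K=\operatorname{cl}\operatorname{conv}[C_V\cup C_E\cup(-C_E)\cup\{0_{n+1}\}]$ is a shadow. By Proposition 2.1, so is $\overline F=\{x\mid((x,-1),0)\in K^*\}$. Now apply Theorem 5.1. $\square$

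**Example 5.1.** The system

$$\{-2tx_1+x_2>-t^2,\ t\in\,]-1,0[\,;\ \ -x_1+x_2>0\}$$

of [11, Example 4.1] has the consequence $x_2>0$, which no legal linear combination produces. Every closed convex semialgebraic subset of the plane is second-order cone representable [26]. By Theorem 5.1, all the strict consequences of this system, and no other strict inequalities, are certified by one finite system of second-order cone constraints. The same is true of every consistent semialgebraic system in two variables.
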